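# A SHORT PROOF OF THE CONVERGENCE OF ITERATED LORENZ CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lorenz curve of a non-negative random variable with a positive finite mean is a distribution function, so the passage to the Lorenz curve can be repeated. Ignatov and Yordanov proved that the iterates converge uniformly to the power law whose exponent is the golden section. We give a short, self-contained proof. It rests on one application of Rolle's theorem: if an iterate meets a power curve twice away from the origin, then so does the preceding iterate. The reflected iteration, with its operator taken on the unit interval, follows by a change of variables.

**Key words:** Lorenz curve, iteration, Rolle's theorem, golden section.

## INTRODUCTION

The Lorenz curve is a standard description of the inequality of a distribution (*Arnold*, 2015). It is formed by inverting the distribution function, integrating, and dividing by the mean. The outcome is a distribution function on the unit interval and therefore has a Lorenz curve of its own. The main theorem of (*Ignatov* & *Yordanov*, 2025) says that, for every non-negative variable with a positive finite mean, the resulting sequence converges uniformly to $x^{\phi}$, where $\phi=(1+\sqrt5)/2$. As those authors report, this was conjectured by Chobanov and Ignatov in 2002 and was left open in (*Kämpke* & *Radermacher*, 2015, Section 7.2.1.1).

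We know of two earlier arguments, both in (*Ignatov* & *Yordanov*, 2025). The one given in full, due to Ignatov, carries upper and lower bounds for $L_n(xy)/L_n(y)$ through the iteration, where $L_n$ is the $n$-th iterate. The other, due to Yordanov and outlined in their Remark 5, carries bounds of the form $d_nx^{\gamma_n}$ and has to control both the coefficients and the exponents. The multivariate extension (*Yordanov*, 2026) uses crossing patterns of marginal curves to study dependence, and then quotes the univariate theorem to identify the limit. The related stationary equations $f'=f^{-1}$ and $f'=1/(f\circ f)$ are treated in (*Hindmarsh*, 1969) and (*Pétermann*, *Rémy* & *Vardi*, 1999).

In this paper we run the iteration backwards and follow intersection points instead of bounds. A backward step is a differentiation followed by an inversion. It turns a power curve into a power curve and, by Rolle's theorem, it preserves a pair of intersections. No integral has to be estimated, and no inequality between functions has to be inverted.

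The recursion $a\mapsto1+1/a$ for the exponents is already central to the work of Ignatov and Yordanov. Counting zeros by Rolle's theorem is classical (*Pólya* & *Szegő*, 1976, Part V). So is comparing a distribution with a scale family through crossings (*Barlow* & *Proschan*, 1975). Our contribution is the use of these devices to shorten the proof. The limit theorems themselves belong to Ignatov and Yordanov.

## 1. MAIN RESULTS

We prove the primal theorem first and then reduce the reflected one to it. Throughout, $\phi=(1+\sqrt5)/2$, so that $\phi=1+1/\phi$. Distribution functions given on $[0,1]$ are extended by $0$ to the left and by $1$ to the right.

### 1.1. PRIMAL CASE

**Theorem 1.** *Let $F$ be the distribution function of a non-negative random variable with mean $0<\mu_F<\infty$. Write $F^{-1}(u)=\inf\{y\ge0:F(y)\ge u\}$ and*

$$L_F(x)=\frac1{\mu_F}\int_0^xF^{-1}(u)\,du,\qquad 0\le x\le1. \tag{1}$$

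*Put $L_0=L_F$ and $L_{n+1}=L_{L_n}$. Then $L_n$ converges uniformly to the distribution function $G(x)=x^\phi$, $0\le x\le 1$. More precisely,*

$$\sup_x|L_n(x)-G(x)|\le\phi^{-n},\qquad n\ge1. \tag{2}$$

**Proof.** By (1), each $L_n$ is non-negative, continuous and convex on $[0,1]$, with $L_n(0)=0$ and $L_n(1)=1$. In particular, its mean $\mu_n$ is positive and finite, so the next iterate is defined. By convexity, $L_n(x)/x$ is non-decreasing, so $L_n$ increases strictly where it is positive. Hence on $(0,1]$ the function $L_n^{-1}$ is an ordinary inverse, and it is positive, continuous and strictly increasing. Thus $L_{n+1}>0$ and $L_{n+1}'=L_n^{-1}/\mu_n$ on $(0,1)$.

Call a real number $a$ an *exponent* of $L_n$ if, for some $c>0$, the equation

$$L_n(x)=cx^a$$

has at least two solutions in $(0,1]$. Since $L_n(x)/x$ is non-decreasing, every exponent is at least $1$. We claim that

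$$\text{every exponent } a \text{ of } L_{n+1} \text{ equals } 1+\frac1b \text{ for some exponent } b \text{ of } L_n. \tag{3}$$

Indeed, $L_{n+1}(x)-cx^a$ has two zeros in $(0,1]$ and a third one at $0$. By Rolle's theorem, its derivative vanishes at two points $u_1<u_2$ of $(0,1)$. With $k=ca\mu_n>0$, this says

$$y_i:=L_n^{-1}(u_i)=k\,u_i^{\,a-1},\qquad i=1,2.$$

Here $0<y_1<y_2\le1$, so $a\ne1$, and $L_n(y_i)=u_i=(y_i/k)^{1/(a-1)}$. Therefore $b=1/(a-1)$ is an exponent of $L_n$, which proves (3).

In (3) we have $b\ge1$, and hence also $|b-\phi|\le b$. It follows that

$$|a-\phi|=\left|\frac1b-\frac1\phi\right|=\frac{|b-\phi|}{b\,\phi}\le\frac{\min\{1,\,|b-\phi|\}}{\phi}. \tag{4}$$

By induction, for $n\ge1$ every exponent of $L_n$ lies within $\phi^{-n}$ of $\phi$.

Finally, fix $n\ge1$ and $0<x<1$, and define $a$ by $L_n(x)=x^a$. Since also $L_n(1)=1^a$, this $a$ is an exponent of $L_n$. Thus

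$$L_n(x)=x^a\quad\text{with}\quad a\ge1,\quad|a-\phi|\le\phi^{-n}. \tag{5}$$

For $t\ge1$ we have $|\partial_t\,x^t|\le x|\ln x|\le1$, so $|x^a-x^\phi|\le\phi^{-n}$. Outside $(0,1)$ the functions $L_n$ and $G$ coincide. This proves (2). ■

### 1.2. REFLECTED CASE

Ignatov and Yordanov also iterate an operator built from the integrated tail of $F$. We first fix the conventions in its definition.

**Remark 2.** For $F$ as in Theorem 1 and $x,y\in[0,1]$, put

$$S_F(y)=\frac1{\mu_F}\int_0^{1-y}(1-F(u))\,du,\qquad L_F^{ref}(x)=1-\inf\{y\in[0,1]:S_F(y)\le x\}. \tag{6}$$

This is how we read formulas (45)–(46) of (*Ignatov* & *Yordanov*, 2025). The integral starts at $0$, as in their formula (73). The generalized inverse is the one suited to a non-increasing function, and it is taken in $[0,1]$.

The function $S_F$ is continuous and non-increasing, takes values in $[0,1]$, and vanishes only at $1$. Hence $L_F^{ref}$ is the distribution function of $S_F(U)$, where $U$ is uniform on $(0,1)$. This variable has a positive finite mean, so the operator can be iterated. The first iterate need not be convex: the constant variable $2$ gives $\min\{2x,1\}$.

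**Theorem 3.** *Let $F$ be as in Theorem 1. With the operator (6), put $R_0=L_F^{ref}$ and $R_{n+1}=L^{ref}_{R_n}$. Then $R_n$ converges uniformly to the Kumaraswamy distribution function $G^{ref}(x)=1-(1-x)^{1/\phi}$, $0\le x\le1$, and*

$$\sup_x|R_{n+1}(x)-G^{ref}(x)|\le\phi^{-n},\qquad n\ge1. \tag{7}$$

*The limit is the Lorenz curve of the Pareto distribution $1-x^{-(1+\phi)}$, $x\ge1$.*

**Proof.** On $[0,1]$ put $\psi_n=1-S_{R_n}$, as Ignatov and Yordanov do, and let $g_n(v)=1-R_n(1-v)$. The mean of $R_n$ is $\int_0^1g_n(v)\,dv$, so the two formulas in (6) become

$$\psi_n(y)=\frac{\int_0^yg_n(v)\,dv}{\int_0^1g_n(v)\,dv},\qquad g_{n+1}=\psi_n^{-1}. \tag{8}$$

Since $g_0$ is non-negative and non-decreasing, $\psi_0$ is the Lorenz curve of $g_0(U)$. By (8), $\psi_{n+1}=L_{\psi_n}$. Thus $(\psi_n)$ is a primal sequence, and (5) applies to it.

Let $n\ge1$ and $0<v<1$. Applying (5) at the point $\psi_n^{-1}(v)\in(0,1)$ gives $g_{n+1}(v)=v^{1/a}$, with $a\ge1$ and $|a-\phi|\le\phi^{-n}$. For $t\ge1$ and $w=v^{1/t}$ we have $|\partial_t\,v^{1/t}|=w|\ln w|/t\le1$. Hence $|g_{n+1}(v)-v^{1/\phi}|\le\phi^{-n}$. Taking $v=1-x$ gives (7), since $R_{n+1}$ and $G^{ref}$ coincide outside $(0,1)$.

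The stated Pareto distribution has the quantile function $(1-u)^{-1/(1+\phi)}=(1-u)^{1/\phi-1}$. Its normalized integral is $G^{ref}$. ■

## 2. DISCUSSION

We compare the argument with the earlier ones and show that it retains their quantitative content.

**Remark 4.** The obstacle in a forward proof is the division by $\mu_n$. If one knows only that $x^p\le L_n(x)\le x^q$ and estimates the numerator and the denominator of (1) separately, coefficients appear in the next bounds and have to be followed through all later steps. The main proof in (*Ignatov* & *Yordanov*, 2025) avoids this by introducing a second variable. With $\alpha_1=1$ and $\alpha_{n+1}=1+1/\alpha_n$, it establishes

$$x^{\alpha_{n+1}}L_n(y)\le L_n(xy)\le x^{\alpha_n}L_n(y),\qquad 0\le x,y\le1, \tag{9}$$

for odd $n$, and the same with the exponents exchanged for even $n$. The case $n=1$ is derived separately. In the inductive step, each side of (9) is inverted, reparametrized, integrated and normalized. The convergence of $\alpha_n$ is then obtained from its even and odd subsequences, and a further argument turns pointwise convergence into uniform convergence.

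In Section 1.1, the single statement (3) replaces the whole derivation of (9). There are two reasons for the saving. The coefficient $c$ is arbitrary, so it absorbs $\mu_n$, of which we use only that it is positive. Also, an intersection is an equality, so inversion has no direction to reverse, and there are no cases by side or by parity. The estimate (4) then gives the limit and its uniformity together.

**Remark 5.** The inequalities (9) are a consequence of (3). By (3), the exponents of $L_1$ lie in $[1,2]=[\alpha_1,\alpha_2]$. Since $b\mapsto1+1/b$ is monotone, those of $L_n$ lie between $\alpha_n$ and $\alpha_{n+1}$ for every $n\ge1$. For $0<x<1$ and $0<y\le1$, the number $a$ defined by $L_n(xy)=x^aL_n(y)$ is an exponent of $L_n$, with intersection points $xy$ and $y$. This gives (9) and its counterpart for even $n$, the boundary cases being trivial.

In particular, $L_n(x)$ lies between $x^{\alpha_n}$ and $x^{\alpha_{n+1}}$. In terms of the Fibonacci numbers $f_1=f_2=1,\ f_3=2,\dots$, we have $\alpha_n=f_{n+1}/f_n$ and $|\alpha_n-\phi|=\phi^{-n}/f_n$. So the error in (2) is in fact $O(\phi^{-2n})$, uniformly in $F$, as is implicit in the bounds of Ignatov and Yordanov. This order cannot be improved, because a constant variable gives $L_n(x)=x^{\alpha_{n+1}}$.

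**Remark 6.** Read backwards, (3) explains why the golden section appears. Suppose, for instance, that $L_3$ met the curve $x^{17/10}$ inside the unit interval. Then $L_3,L_2,L_1,L_0$ would have the exponents

$$\frac{17}{10},\qquad\frac{10}{7},\qquad\frac73,\qquad\frac34,$$

and the last of these contradicts convexity. The step $a\mapsto1/(a-1)$ is that of cutting a square from a rectangle with side ratio $a$ and turning the remainder through a right angle. By (4), the golden rectangle is the only one for which the ratio stays above $1$ forever.

## CONCLUSION

For every non-negative random variable with a positive finite mean, the uniform convergence of the iterated Lorenz curves follows from convexity, Rolle's theorem and the identity $\phi=1+1/\phi$. The starting distribution may have atoms, including one at zero, and unbounded support. The same argument recovers the bounds of Ignatov and Yordanov and gives the limit of the reflected iteration (6).
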